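\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Greedy Elimination Wins the Lottery at the Optimal Rate:\\
The Spectrum Decides How Many Tickets Are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Wu and Liu showed that a trained layer can be pruned to a convex combination of $n$ of its neurons with error $\mathcal O(\exp(-cn))$, where the exponent $c$ can degenerate as the layer gets wider. This paper determines the optimal rate in terms of the covariance spectrum $\mu$ of the neurons. We give a deterministic greedy elimination method whose squared error is at most $e_n(\mu)/e_{n-1}(\mu)$, where $e_k$ is the $k$-th elementary symmetric polynomial. The bound holds for every layer and is attained for every $n$. For each spectrum and each $n$ it is within a factor $32$ of the worst-case error of the best possible method. It improves the known spectral bounds for nonnegative weights, including recent ones for positive quadrature, by factors that can be as large as $n$. If $\mu_j\le Ce^{-\alpha j}$, then $\lceil\alpha^{-1}\ln(1+C/\epsilon)\rceil$ neurons give error $\epsilon$, whatever the original width and the size of the dataset.
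\end{abstract}

\section{Introduction}

Trained neural networks can often lose many of their neurons with little change in their output, and pruning uses this to lower the cost of inference. The basic theoretical question is how many neurons must stay to reach a given accuracy, and whether they can be found efficiently.

Sampling $n$ neurons gives squared error $\mathcal O(n^{-1})$ by Maurey's argument \cite{pisier}. Greedy forward selection gives $\mathcal O(n^{-2})$ for over-parameterized two-layer networks \cite{gfs}. The main theorem of Ye, Wu and Liu \cite{ywl} gives $\mathcal O(\exp(-cn))$ for a layer of a deep network. Their proof contracts the error by $1-\lambda^2/D^2$ per step, where $D$ is the diameter of the convex hull of the $N$ neurons and $\lambda$ is the distance from their mean to its relative boundary. When the neurons are affinely independent on the data, $\lambda/D\le1/N$ (Appendix~\ref{apx:contraction}). The factor accumulated over $n\le N$ steps is then at least $1-1/N$, so the theorem leaves open how far such a layer can be pruned.

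The best bounds we know that are free of $N$ come from kernel quadrature, which poses the same problem in another language. They use the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the covariance of the neurons. Hayakawa, Oberhauser and Lyons \cite[Theorem 5]{hol} obtain $4\sum_{j\ge n}\mu_j$. Neumayer, Sch\"afer and Ullrich \cite[Theorem 1.4]{nsu} recently obtained $\frac1k\sum_{j>k}\mu_j$ with $n\ge39k$ nodes semi-constructively, and with $n\ge2.62k$ nodes non-constructively. This is optimal up to a constant factor in $n$, but such a factor can change the error exponentially. A more precise bound is available from volume sampling \cite{bbc}, at the price of weights of both signs. Table~\ref{tbl:rates} collects these results.

We prove that a greedy method with convex weights attains
\[
R_n(\mu):=\frac{e_n(\mu)}{e_{n-1}(\mu)},\qquad
e_k(\mu):=\sum_{j_1<\dots<j_k}\mu_{j_1}\cdots\mu_{j_k},
\]
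and that for every $\mu$ and $n$ some layer with spectrum $\mu$ forces error $R_n(\mu)/32$. The worst-case error is thus determined up to an absolute constant, with the same $n$ on both sides. The upper bound contains both Maurey's bound and Carath\'eodory's theorem without loss. Its main new ingredient is a deletion inequality for volume sampling (Lemma~\ref{lem:delete}), which lets us keep the weights nonnegative at no cost in error.

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
\hline
 & Rate & Nonnegative & Tight\\
\hline
Sampling \cite{pisier} & $\frac1n\sum_j\mu_j$ & $\checkmark$ & $\times$\\
Ye, Wu, Liu \cite{ywl} & $\mathcal O((1-\lambda^2/D^2)^n)$ & $\checkmark$ & $\times$\\
Hayakawa et al.\ \cite{hol} & $4\sum_{j\ge n}\mu_j$ & $\checkmark$ & $\times$\\
Neumayer et al.\ \cite{nsu} & $\frac1k\sum_{j>k}\mu_j$ for $k\le n/2.62$ & $\checkmark$ & $\times$\\
Volume sampling \cite{bbc} & $e_n(\mu)/e_{n-1}(\mu)$ & $\times$ & $\checkmark$\\
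This paper & $e_n(\mu)/e_{n-1}(\mu)$ & $\checkmark$ & $\checkmark$\\
\hline
\end{tabular}
\caption{Squared error with $n$ neurons. `Nonnegative' refers to the weights. `Tight' means within an absolute constant of the worst case for every spectrum and every $n$; both check marks in that column rest on Theorem~\ref{thm:lower}. The bounds of \cite{hol,nsu} are stated there for the uncentered second moment, whose eigenvalues are at least the $\mu_j$.}
\label{tbl:rates}
\end{table}

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, $\norm\cdot$ for the Euclidean norm, $\norm\cdot_0$ for the number of nonzero entries and $\Omega_N$ for the probability simplex in $\R^N$. The vector $x_{-j}$ is $x$ without entry $j$. We set $e_0=1$, and $R_n(x)=0$ when $x\ge0$ has fewer than $n$ positive entries. For a symmetric matrix, $e_k$ and $R_n$ are evaluated on its eigenvalues. The principal submatrix of $G$ on $I$ is $G_I$. Its inverse $G_I^{-1}$ is padded with zeros when it is used on a larger index set.

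\section{Background and Method}

\paragraph{Problem Setup}
We keep the setting of \cite{ywl}. The network is $F=F_L\circ\cdots\circ F_1$, and pruning replaces the layer $F_\ell$ by $f_{\ell,A}$, where
\[
F_\ell(z)=\frac1N\sum_{i=1}^N\sigma(\theta_i,z),\qquad
f_{\ell,A}(z)=\sum_{i=1}^Na_i\sigma(\theta_i,z),\qquad
A\in\Omega_N,\quad\norm A_0\le n.
\]
Each neuron $\sigma(\theta_i,\cdot)$ is an arbitrary map into $\R^d$. Let $f_A$ be the network after this replacement and let $H=F_L\circ\cdots\circ F_{\ell+1}$. The discrepancy $\DD[f_A,F]$ is the mean squared difference between the two networks on $m$ data points. Let $z^{(1)},\dots,z^{(m)}$ be the corresponding inputs of layer $\ell$, and define the features
\[
h_i=m^{-1/2}\big(\sigma(\theta_i,z^{(1)}),\dots,\sigma(\theta_i,z^{(m)})\big)\in\R^{md},\qquad
h_A=\sum_ia_ih_i,\qquad \bar h=\frac1N\sum_ih_i .
\]
The local discrepancy is $\bar\DD[f_{\ell,A},F_\ell]=\norm{h_A-\bar h}^2$. If $H$ is Lipschitz, then
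\begin{equation}\label{eq:lip}
\DD[f_A,F]\le\norm H_\lip^2\,\bar\DD[f_{\ell,A},F_\ell].
\end{equation}
For $p\in\Omega_N$ put $\Sigma_p=\sum_ip_i(h_i-h_p)(h_i-h_p)^\top$. The \emph{spectrum} $\mu_1\ge\mu_2\ge\cdots$ of the layer lists the eigenvalues of $\Sigma_p$ for uniform $p$. Zero eigenvalues play no role.

\subsection{Pruning with Greedy Local Elimination}

The method starts from weights $w=p\in\Omega_N$ and removes neurons while keeping $h_w$ close to a target $b$. To imitate the layer we take $p$ uniform and $b=\bar h$.

It first removes affine dependencies. Suppose that some $\delta\ne0$, supported in $\supp w$, has $\sum_i\delta_i=0$ and $\sum_i\delta_ih_i=0$. We then move $w$ to the endpoint of the segment $\Omega_N\cap(w+\R\delta)$ at which $R_n(\Sigma_w)$ is smaller. This is Carath\'eodory's step, and we repeat it as long as possible. On the remaining neurons the matrix
\[
G_{ij}=1+\langle h_i-b,h_j-b\rangle
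\]
is positive definite, and $w^\top Gw=1+\norm{h_w-b}^2$ whenever the entries of $w$ sum to one.

The method then keeps a price $u_i\ge0$ for each neuron of the current support $S$, initially $u_i=1/w_i$. The prices define a random subset $I\subseteq S$ of size $n$, a matrix and a potential:
\begin{equation}\label{eq:state}
\Pr(I)\propto\det(G_I)\prod_{j\in S\setminus I}u_j,\qquad
M_{S,u}=\E[G_I^{-1}],\qquad
\Psi(S,u,w)=w^\top M_{S,u}^{-1}w .
\end{equation}
The set $I$ is never sampled. It only serves to define $\Psi$, which will bound the final value of $w^\top Gw$.

In one iteration we pick any $i\in S$ with $u_i>0$ and move its inclusion probability from $\pi=\Pr(i\in I)$ to a new value $t$. With $c=M_{S,u}^{-1}w$, put
\begin{equation}\label{eq:line}
M_t=t\,\E[G_I^{-1}\mid i\in I]+(1-t)\,\E[G_I^{-1}\mid i\notin I],\qquad
w_t=M_tc,\qquad \eta_t=\mathbf 1^\top w_t .
\end{equation}
The vectors $w_t$ lie on a line through $w_\pi=w$. Let $[t_-,t_+]=\{t\in[0,1]:w_t\ge0\}$. We choose the better endpoint,
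\begin{equation}\label{eq:greedy}
t^*\in\argmin_{t\in\{t_-,t_+\}}\ \frac{c^\top M_tc}{\eta_t^2},
\end{equation}
where the ratio is $+\infty$ if $\eta_t=0$. Algorithm~\ref{alg:main} gives the updates.

\begin{algorithm}[t]
\caption{Greedy Elimination}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} features $h_1,\dots,h_N$, weights $p\in\Omega_N$, target $b$, size $n\ge1$.
\State Set $w\gets p$. Apply Carath\'eodory steps until $(h_i)_{i\in\supp w}$ is affinely independent.
\State Set $u_i\gets1/w_i$ for $i\in\supp w$.
\While{$\norm w_0>n$}
\State Set $S\gets\supp w$. Pick $i\in S$ with $u_i>0$ and find $t^*$ from \eqref{eq:greedy}.
\State Set $w\gets w_{t^*}/\eta_{t^*}$. If $t^*>0$, set $u_i\gets u_i\,\dfrac{\pi(1-t^*)}{(1-\pi)t^*}$.
\EndWhile
\State \textbf{Return:} $A=w$.
\end{algorithmic}
\end{algorithm}

\paragraph{Solving the Greedy Step \eqref{eq:greedy}}
The expectations in \eqref{eq:state} and \eqref{eq:line} have closed forms, so no subsets are enumerated. The method needs one forward pass and $\mathcal O(N^2md+N^4)$ operations in exact arithmetic, counting an eigendecomposition as $\mathcal O(N^3)$. See Appendix~\ref{apx:compute}.

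\subsubsection{Greedy Elimination Decays Error at the Spectral Rate}

The local bound needs no assumption on the neurons or the data.

\begin{thm}[Convergence Rate]\label{thm:main}
Consider any layer, with spectrum $\mu$, and any $n\ge1$. Algorithm~\ref{alg:main} with uniform $p$ and $b=\bar h$ stops after at most $2N$ steps. It returns $A\in\Omega_N$ with $\norm A_0\le n$ and
\[
\bar\DD[f_{\ell,A},F_\ell]\le R_n(\mu).
\]
If $H$ is Lipschitz, then $\DD[f_A,F]\le\norm H_\lip^2R_n(\mu)$.
\end{thm}

\begin{cor}\label{cor:rates}
The local discrepancy in Theorem~\ref{thm:main} satisfies the following.
\begin{enumerate}
\item[(i)] It is at most $\frac1{n-k}\sum_{j>k}\mu_j$ for every $0\le k<n$.
\item[(ii)] It is at most $\epsilon>0$ if $n\ge\deff(\epsilon)+1$, where $\deff(\epsilon)=\sum_j\frac{\mu_j}{\mu_j+\epsilon}$.
\item[(iii)] It is at most $C/(e^{\alpha n}-1)$ if $\mu_j\le Ce^{-\alpha j}$ for all $j$, where $C,\alpha>0$. In that case $\lceil\alpha^{-1}\ln(1+C/\epsilon)\rceil$ neurons give error at most $\epsilon$.
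\end{enumerate}
\end{cor}

In (i), $k=0$ is Maurey's bound, and $k$ equal to the rank with $n=k+1$ is Carath\'eodory's theorem. Taking $k=n-1$ removes the factor $4$ from \cite{hol}. Taking $n=2k$ replaces the constants $39$ and $2.62$ of \cite{nsu} by $2$. Appendix~\ref{apx:measure} extends the bound to the general probability measures treated in those papers.

\paragraph{Remark}
The method combines with that of \cite{ywl}. Eliminating down to $k$ neurons and then taking $n-k$ of their greedy steps gives local discrepancy at most
\begin{equation}\label{eq:hybrid}
R_k(\mu)\,(1-\lambda^2/D^2)^{n-k},\qquad 1\le k\le n .
\end{equation}
The case $k=1$ is their exponential rate and the case $k=n$ is Theorem~\ref{thm:main}. See Appendix~\ref{apx:contraction}.

\subsection{Pruning with Greedy Global Elimination}

Shifting the target lets the same algorithm control the loss of the whole network. Let $\mathcal L(h)$ be that loss as a function of the stacked output $h\in\R^{md}$ of layer $\ell$, and let $\M$ be the convex hull of the $h_i$.

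\begin{cor}\label{cor:global}
Suppose $\nabla\mathcal L$ is $\beta$-Lipschitz on $\M$, with $\beta>0$. Algorithm~\ref{alg:main} with uniform $p$ and $b=\bar h-\nabla\mathcal L(\bar h)/\beta$ returns $A\in\Omega_N$ with $\norm A_0\le n$ and $\mathcal L(h_A)\le\mathcal L(\bar h)+\frac\beta2R_n(\mu)$.
\end{cor}

The loss need not be convex and the network need not be at a stationary point. The smoothness assumption generally fails when later layers use ReLU; Theorem~\ref{thm:main} covers that case.

\subsection{Greedy Elimination vs Any Method: Optimality of the Rate}

\begin{thm}[Lower Bound]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\mu_1\ge\dots\ge\mu_r>0$ and $1\le n\le r$. There are a ReLU layer, of some width $N$, and a dataset with nonzero spectrum exactly $\mu$ such that
\[
\bar\DD[f_{\ell,A},F_\ell]\ge R_n(\mu)/32
\]
for every $A\in\R^N$ with $\sum_ia_i=1$ and $\norm A_0\le n$.
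\item[(b)] For every $N\ge2$ there are a ReLU layer of width $N$ and a dataset, with spectrum $\mu$, such that $\bar\DD[f_{\ell,A},F_\ell]\ge R_n(\mu)>0$ for all $n<N$ and all such $A$.
\end{enumerate}
\end{thm}

By (a), no bound that depends only on $\mu$ and $n$ improves Theorem~\ref{thm:main} by more than a factor $32$, even if some weights may be negative. By (b), the constant $1$ in Theorem~\ref{thm:main} cannot be lowered for any $n$.

\subsection{Pruning All Layers}

As in \cite{ywl}, we prune from the input towards the output. Let $f_{[\ell]}$ be the network whose first $\ell$ layers have been pruned, layer $\ell$ to $n_\ell$ neurons, as in Theorem~\ref{thm:main}. Let $\mu^{(\ell)}$ be the spectrum of layer $\ell$ inside $f_{[\ell-1]}$. Put $H_\ell=F_L\circ\cdots\circ F_{\ell+1}$, with $H_L$ the identity.

\begin{cor}[Overall Convergence]\label{cor:all}
If every $H_\ell$ is Lipschitz, then
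\[
\sqrt{\DD[f_{[L]},F]}\le\sum_{\ell=1}^L\norm{H_\ell}_\lip\sqrt{R_{n_\ell}(\mu^{(\ell)})}.
\]
\end{cor}

\section{Examples}

We report no experiments. The following spectra show where the bounds in Table~\ref{tbl:rates} differ.

\paragraph{Flat Spectrum}
For $N$ orthonormal features, $\mu_1=\dots=\mu_{N-1}=1/N$ and the optimal error is exactly $R_n=1/n-1/N$. The bound in the proof of \cite{ywl} stays above $(1-1/N)^2$ for all $n\le N$. At $n=N-1$ the bounds of \cite{pisier,hol,nsu} all exceed $R_n$ by a factor of at least $n$. So does Corollary~\ref{cor:rates}(i) for every $k$, so the ratio $R_n$ is strictly more precise than these tail sums.

\paragraph{Fast Decay}
Let $\mu_j=e^{-\sqrt j}$ up to a rank of at least $2n$. The tail after index $k\le n$ has order $\sqrt k\,e^{-\sqrt k}$. The bound of \cite{hol} therefore has order $\sqrt n\,e^{-\sqrt n}$, and that of \cite{nsu} in Table~\ref{tbl:rates} has order $n^{-1/2}e^{-\sqrt{n/2.62}}$. Corollary~\ref{cor:rates}(i) with $k=n-\lfloor\sqrt n\rfloor$ gives $\mathcal O(e^{-\sqrt n})$.

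\paragraph{Polynomial Decay}
For $\mu_j=j^{-\alpha}$ with $\alpha>1$ we obtain $\mathcal O(n^{-\alpha})$. This order is already in \cite{nsu}. Here the gain is the constant and the deterministic algorithm.

\section{Related Work}

\paragraph{Greedy Method}
The local imitation of \cite{ywl} is a Frank--Wolfe type method, and its contraction factor is of the kind studied in \cite{bt}. Our method removes neurons and is greedy for a potential. Moving along a line until a constraint becomes tight is the idea behind Carath\'eodory's theorem, pipage rounding \cite{as} and the cube method \cite{dt}.

\paragraph{Theory on Sparse Convex Combinations}
The closest results with nonnegative weights are \cite{hol,nsu}. Their rules are also exact on a prescribed subspace, which we do not claim for ours. Further spectral bounds are known for random nodes \cite{hayakawa} and for equal weights \cite{carrell}. Tinarrage \cite{tinarrage} finds the sharp dimension-dependent constant for equal weights. Krieg and Vyb\'iral \cite{kv} prove quadrature lower bounds for a prescribed spectrum, in terms of a tail that starts at a constant multiple of $n$. Inequality \eqref{eq:walsh} below is of that type; we combine it with a second construction to avoid the loss in $n$.

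\paragraph{Volume Sampling}
The distribution in \eqref{eq:state} is weighted volume sampling \cite{drvw}, which was derandomized by conditional expectations in \cite{dr}. Guruswami and Sinop \cite{gs} used $e_n/e_{n-1}$ for column selection and proved the tail estimate in Lemma~\ref{lem:ratio}(b). Concavity of the ratio is due to Marcus and Lopes \cite{ml}, and the expected inverse in Lemma~\ref{lem:formula} appears in \cite{rk}. Belhadji, Bardenet and Chainais \cite{bbc} compute the expected error of volume sampling with unconstrained weights. The entry in Table~\ref{tbl:rates} is the limit of their formula when a large constant is added to the centered kernel. Thus the value $R_n$ is not new for signed weights. Our contributions are that convex weights attain it and that it is optimal. The sign condition on $e_n$ used in Lemma~\ref{lem:delete} is related to the hyperbolic relaxation in \cite{bdss}.

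\paragraph{Structured Pruning}
Mariet and Sra \cite{ms} select neurons with a determinantal process. Spectral pruning \cite{suzuki}, building on \cite{bach}, keeps on the order of $\deff\log\deff$ neurons, for an effective dimension of the activations. El Halabi et al.\ \cite{halabi} obtain the factor $e^{-\gamma n/N}$, where $\gamma\le1$ is a submodularity ratio. These methods refit the outgoing weights without sign constraints, so they work in a larger class of pruned layers than the one considered here.

\section{Conclusion}

Over layers with spectrum $\mu$, the worst-case error of pruning to a convex combination of $n$ neurons lies between $R_n(\mu)/32$ and $R_n(\mu)$, and greedy elimination attains the upper bound. The algorithm costs more than forward selection and must be rerun for each $n$. We have not analyzed it in finite precision, and we do not know whether a forward rule has the same guarantee.

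\appendix
\section{Appendix}

We use two more definitions. For a positive definite matrix $K$ of size at least $k\ge1$, put
\[
W_k(K)=\frac1{e_k(K)}\sum_{|I|=k}\det(K_I)\,K_I^{-1}.
\]
Recall that $e_k(K)$ is the sum of the principal $k\times k$ minors of $K$.

Call $(S,u)$ \emph{admissible} if $G_S\succ0$, $|S|\ge n$, and $u\in[0,\infty)^S$ has fewer than $n$ zero entries. The sets of positive weight in \eqref{eq:state} are the $n$-subsets of $S$ that contain all zeros of $u$. For an admissible pair, every element of $S$ lies in such a set. Hence $M_{S,u}$ is well defined, positive definite and continuous in $u$. If $u>0$ and $\Gamma=\diag(u)^{-1/2}$, then $\Pr(I)\propto\det((\Gamma G_S\Gamma)_I)$, and so
\begin{equation}\label{eq:scale}
M_{S,u}=\Gamma\,W_n(\Gamma G_S\Gamma)\,\Gamma .
\end{equation}

\subsection{Theory on General Weights and Targets}

\begin{thm}[Complete Version of Theorem~\ref{thm:main}]\label{thm:full}
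For any $h_1,\dots,h_N,b$ in a real Hilbert space, any $p\in\Omega_N$ and any $n\ge1$, Algorithm~\ref{alg:main} stops after at most $2N$ steps, Carath\'eodory steps included. It returns $A\in\Omega_N$ with $\norm A_0\le n$ and
\[
\norm{h_A-b}^2\le\norm{h_p-b}^2+R_n(\Sigma_p).
\]
\end{thm}

\subsection{Details on Solving the Greedy Step}\label{apx:compute}

Let $T$ be the zero set of $u$, with $|T|\le n$, and put $U=S\setminus T$. Define
\[
C=G_U-G_{UT}G_T^{-1}G_{TU},\qquad
Z=\begin{pmatrix}-G_T^{-1}G_{TU}\\ \mathrm{Id}\end{pmatrix},\qquad
\Gamma=\diag(u_U)^{-1/2}.
\]
For $J\subseteq U$, block inversion gives $\det G_{T\cup J}=\det G_T\det C_J$ and $G_{T\cup J}^{-1}=G_T^{-1}+ZC_J^{-1}Z^\top$. Therefore
\[
M_{S,u}=G_T^{-1}+Z\,\Gamma\,W_{n-|T|}(\Gamma C\Gamma)\,\Gamma Z^\top ,
\]
where the second term is absent if $|T|=n$. By Lemma~\ref{lem:formula}, this takes one eigendecomposition and $\mathcal O(N^3)$ further operations. Each symmetric polynomial is found in $\mathcal O(Nn)$ operations by expanding $\prod_j(1+x_jz)$ up to degree $n$.

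The two conditional expectations in \eqref{eq:line} are instances of the same formula, one with $u_i$ set to zero and one with $i$ removed from $S$. Also $\pi=(M_{S,u}G_S)_{ii}$, since $(G_I^{-1}G_S)_{ii}$ is the indicator of $i\in I$. A Carath\'eodory step costs $\mathcal O(N^3)$ given the Gram matrix of the features, which is computed once in $\mathcal O(N^2md)$ operations.

\subsection{The Contraction Factor of Local Imitation}\label{apx:contraction}

Suppose the $h_i$ are affinely independent and $N\ge2$. The mean $h'$ of $h_2,\dots,h_N$ lies on a facet of $\M$, and $\bar h-h'=(h_1-h')/N$. Hence $\lambda\le D/N$.

For \eqref{eq:hybrid} we recall the one-step estimate of \cite{ywl}, which holds from any $A\in\Omega_N$ and for any layer. Let $g=\bar h-h_A\ne0$. Since $\bar h+\lambda g/\norm g\in\M$, some $i$ has $\langle g,h_i-\bar h\rangle\ge\lambda\norm g$. The direction $v=h_i-h_A$ then satisfies $\langle g,v\rangle\ge\norm g(\lambda+\norm g)$. It follows that $\norm v\ge\norm g$, so the step size $\langle g,v\rangle/\norm v^2$ lies in $[0,1]$. This step adds at most one neuron and lowers $\norm g^2$ by $\langle g,v\rangle^2/\norm v^2\ge\lambda^2\norm g^2/D^2$. The greedy step does at least as well, and \eqref{eq:hybrid} follows from Theorem~\ref{thm:main}.

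\subsection{Theory on Infinitely Wide Layers}\label{apx:measure}

\begin{cor}\label{cor:measure}
Let $X$ be a random element of a separable real Hilbert space with $\E\norm X^2<\infty$ and covariance eigenvalues $\mu$. The infimum of $\norm{\sum_{i=1}^na_ix_i-\E X}^2$, over $a\in\Omega_n$ and points $x_i$ in the range of $X$, is at most $R_n(\mu)$.
\end{cor}

When $X$ is the feature map of a reproducing kernel, this quantity is the squared worst-case error of a positive quadrature rule. Lemma~\ref{lem:ratio}(b) holds for summable sequences with the same proof. Hence \cite[Theorem 1.4]{nsu} holds with oversampling constant $2$.

\section*{Technical Lemmas}

Lemmas~\ref{lem:ratio} and \ref{lem:formula} collect standard facts \cite{ml,gs,rk}. We prove them for completeness.

\begin{lem}\label{lem:ratio}
Let $x$ range over $[0,\infty)^r$.
\begin{enumerate}
\item[(a)] $R_n(x)$ is concave and is nondecreasing in each entry. It is also concave as a function of a positive semidefinite matrix.
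\item[(b)] $R_n(x)\le\frac1{n-k}\sum_{j>k}x_j$ for $0\le k<n$.
\item[(c)] If $R_n(x)>0$, then $\sum_j\frac{x_j}{x_j+R_n(x)}\ge n-1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:formula}
Let $K\succ0$ have size at least $k\ge1$, eigenvalues $\kappa_i$ and orthonormal eigenvectors $v_i$. For every vector $y$,
\begin{equation}\label{eq:rankone}
e_k(K-yy^\top)=e_k(K)\big(1-y^\top W_k(K)y\big).
\end{equation}
Moreover,
\[
W_k(K)=\sum_i\frac{e_{k-1}(\kappa_{-i})}{e_k(\kappa)}v_iv_i^\top,\qquad
W_k(K)^{-1}=K+\sum_iR_k(\kappa_{-i})\,v_iv_i^\top .
\]
\end{lem}

\begin{lem}[Deletion Inequality]\label{lem:delete}
Let $(S,u)$ be admissible with $|S|>n$, and let $w\in\R^S$ have $w_j=0$. Then
\[
\Psi(S\setminus\{j\},u_{-j},w_{-j})\le\Psi(S,u,w).
\]
\end{lem}

\begin{lem}\label{lem:init}
Let $w\in\Omega_N$ and $S=\supp w$. Suppose that $|S|>n$ and that $(h_i)_{i\in S}$ is affinely independent. With $u_i=1/w_i$,
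\[
\Psi(S,u,w)\le1+\norm{h_w-b}^2+R_n(\Sigma_w).
\]
\end{lem}

\begin{lem}\label{lem:walsh}
Let $B\ge0$ be an integer. For $0\le j<2^B$ and $v\in\{0,1\}^B$ put $\phi_j(v)=(-1)^{\sum_ij_iv_i}$, where $j_1,j_2,\dots$ are the binary digits of $j$, lowest first. Let $\nu_1\ge\nu_2\ge\dots\ge0$ with $\nu_j=0$ for $j\ge2^B$. If the real weights $(a_v)$ have sum $a_\circ$ and $n_1\ge1$ nonzero entries, then
\begin{equation}\label{eq:walsh}
\sum_{1\le j<2^B}\nu_j\Big(\sum_va_v\phi_j(v)\Big)^2\ge a_\circ^2\Big(\frac1{2n_1}\sum_j\nu_j-\nu_1\Big).
\end{equation}
\end{lem}

\section*{Proof of Main Theorems}

\subsection*{Proof of Theorems~\ref{thm:full} and \ref{thm:main}}

\emph{Carath\'eodory steps.} The current $w$ is an interior point of the segment $\Omega_N\cap(w+\R\delta)$. Along the segment $h_w$ is constant, so $\Sigma_w$ is affine and $R_n(\Sigma_w)$ is concave by Lemma~\ref{lem:ratio}(a). Each step therefore preserves $h_w$, does not increase $R_n(\Sigma_w)$, and removes a neuron. If at most $n$ neurons remain at the end, we are done. Otherwise, by Lemma~\ref{lem:init}, the loop starts with
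\begin{equation}\label{eq:invariant}
w\in\Omega_N,\qquad S=\supp w,\qquad |S|>n,\qquad (S,u)\text{ admissible},\qquad \Psi(S,u,w)\le\Psi_{\max},
\end{equation}
where $\Psi_{\max}=1+\norm{h_p-b}^2+R_n(\Sigma_p)$. We show that an iteration starting from \eqref{eq:invariant} either ends with the claimed bound or restores \eqref{eq:invariant}.

\emph{The greedy choice.} There is an $i\in S$ with $u_i>0$, because $u$ has fewer than $n$ zeros. For the same reason $\pi>0$. Since $|S|>n$ and $u_i>0$, also $\pi<1$. The vector $w_\pi=w$ is strictly positive on $S$, so $t_-<\pi<t_+$.

Write $\Psi=\Psi(S,u,w)>0$ and $\Psi_t=c^\top M_tc\ge0$. The function $\Psi_t-(2\eta_t-1)\Psi$ is affine in $t$ and vanishes at $t=\pi$. It is therefore nonpositive at one of $t_-,t_+$. At that endpoint $\eta_t\ge1/2$ and $\Psi_t\le(2\eta_t-1)\Psi\le\eta_t^2\Psi$. Hence the choice \eqref{eq:greedy} has
\begin{equation}\label{eq:descent}
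\eta_{t^*}>0,\qquad \Psi_{t^*}/\eta_{t^*}^2\le\Psi\le\Psi_{\max},
\end{equation}
and the new weights $w'=w_{t^*}/\eta_{t^*}$ lie in $\Omega_N$.

\emph{The case $\norm{w'}_0\le n$.} The matrix $M_{t^*}$ is the mean of $G_I^{-1}$ under a mixture of the two conditional laws. Under that mixture $w_{t^*}=\E[G_I^{-1}c]$. Jensen's inequality and the identity $G_I^{-1}GG_I^{-1}=G_I^{-1}$ give
\[
w_{t^*}^\top Gw_{t^*}\le\E[c^\top G_I^{-1}c]=\Psi_{t^*}.
\]
By \eqref{eq:descent}, $1+\norm{h_{w'}-b}^2=w'^\top Gw'\le\Psi_{\max}$, which is the claimed bound.

\emph{The case $\norm{w'}_0>n$.} Let $u'$ be the updated prices. The two conditional laws do not depend on $u_i$, and the odds of $i\in I$ are proportional to $1/u_i$.

If $t^*>0$, the update therefore makes the inclusion probability $t^*$, and $M_{t^*}=M_{S,u'}$. The vector $u'$ has fewer than $n$ zeros. Otherwise it would have exactly $n$, the set $I$ would be deterministic, and $w'$ would be supported on it. Put $S'=S$.

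If $t^*=0$, put $S'=S\setminus\{i\}$. Then $M_{t^*}$ is $M_{S',u'}$ padded with zeros, and $w'_i=0$.

In both cases $(S',u')$ is admissible, $w'$ is supported in $S'$, and $w_{t^*}=M_{S',u'}c_{S'}$ on $S'$. Hence
\[
\Psi(S',u',w')=\Psi_{t^*}/\eta_{t^*}^2\le\Psi_{\max}.
\]
Now remove the zero entries of $w'$ from $S'$ one at a time. More than $n$ indices always remain, so admissibility is preserved, and by Lemma~\ref{lem:delete} the potential does not increase. This restores \eqref{eq:invariant}.

\emph{Number of steps.} If $t^*=0$, neuron $i$ leaves the support. If $0<t^*<1$, some entry of $w_{t^*}$ vanishes because $t^*$ is an endpoint of $[t_-,t_+]$, so again a neuron leaves. If $t^*=1$, a positive price becomes zero. A removed neuron never returns and a zero price never changes. There are thus at most $2N$ steps in total.

This proves Theorem~\ref{thm:full}. Theorem~\ref{thm:main} is the case of uniform $p$ and $b=\bar h$, combined with \eqref{eq:lip}. \done

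\subsection*{Proof of Theorem~\ref{thm:lower}}

Any finite family of vectors in $\R^m$ is, up to a translation, the family of features of a ReLU layer. Indeed, translate the vectors so that they are nonnegative, take the standard basis vectors as data, and let neuron $i$ be $z\mapsto\max(0,\sqrt m\,h_i^\top z)$. A translation changes neither the spectrum nor the error of weights that sum to one. By repeating neurons we can realize any finitely supported distribution with rational probabilities, and $n$ neurons then use at most $n$ of its atoms.

\emph{Part (b).} Take $N$ orthonormal features. Then $\mu_1=\dots=\mu_{N-1}=1/N$ and
\[
R_n(\mu)=\frac1N\binom{N-1}{n}\Big/\binom{N-1}{n-1}=\frac1n-\frac1N .
\]
By Cauchy--Schwarz, $\norm{h_A-\bar h}^2=\norm A^2-1/N\ge1/n-1/N$.

\emph{Part (a), construction.} Write $R=R_n(\mu)>0$. Let $s$ be the number of indices with $\mu_j\ge R/4$, and put
\[
P=\sum_{j\le s}\frac1{\mu_j},\qquad Q=\sum_{j>s}\mu_j,\qquad \nu_j=\mu_{s+j},
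\]
with $\nu_j=0$ for $j>r-s$. If $s\ge1$, put $q=1/2$ and choose rationals $p_j\ge1/(3P\mu_j)$, $j\le s$, with sum $1/2$. This is possible because the lower bounds sum to $1/3$. If $s=0$, put $q=1$. Fix $B$ with $2^B>r-s$, and let $\xi_1,\dots,\xi_r$ be the standard basis of $\R^r$. Let $X$ have the following atoms.
\begin{itemize}
\item For each $j\le s$, a \emph{head} atom $\sqrt{\mu_j/p_j}\,\xi_j$ of probability $p_j$.
\item For each $v\in\{0,1\}^B$, a \emph{tail} atom $\sum_{j=1}^{r-s}\sqrt{\nu_j/q}\,\phi_j(v)\,\xi_{s+j}$ of probability $q2^{-B}$.
\end{itemize}
Atoms with different labels are counted separately even if they coincide.

For uniform $v$, the functions $\phi_j$ with $j\ge1$ are orthonormal and have mean zero. Hence $\E XX^\top=\diag(\mu)$. The covariance of $X$ is nonsingular: if $\langle y,X\rangle$ is constant, averaging over the tail atoms shows that the constant is zero, and then $y^\top\diag(\mu)y=0$. The covariance is also at most $\E XX^\top$, so its ordered eigenvalues satisfy $0<\mu'_j\le\mu_j$. Stretching the $j$-th eigenvector by $\sqrt{\mu_j/\mu'_j}\ge1$ gives a distribution with spectrum exactly $\mu$ and decreases no distance. It is therefore enough to prove the bound for $X$.

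\emph{Part (a), the bound.} Take real weights with sum one on at most $n$ atoms, written $a_j$ on head atoms and $a_v$ on tail atoms. Let $n_0$ be the number of head atoms with zero weight, let $n_1$ be the number of tail atoms with nonzero weight, and let $a_\circ=\sum_va_v$. Then
\begin{equation}\label{eq:count}
s-n_0+n_1\le n .
\end{equation}
The squared distance from the weighted sum to $\E X$ is $E_1+E_2$, where
\[
E_1=\sum_{j\le s}\frac{\mu_j}{p_j}(a_j-p_j)^2,\qquad
E_2=\frac1q\sum_{j=1}^{r-s}\nu_j\Big(\sum_va_v\phi_j(v)\Big)^2 .
\]
Suppose that $E_1+E_2<R/32$.

If $s\ge1$, Cauchy--Schwarz gives
\[
\Big(\frac12-a_\circ\Big)^2=\Big(\sum_{j\le s}(a_j-p_j)\Big)^2\le E_1\sum_{j\le s}\frac{p_j}{\mu_j}<\frac R{32}\cdot\frac2R=\frac1{16},
\]
so $a_\circ>1/4$. If $s=0$, then $a_\circ=q=1$. In both cases $n_1\ge1$ and $a_\circ^2/q\ge1/8$. If $Q\ge n_1R$, then Lemma~\ref{lem:walsh} and $\nu_1<R/4$ would give $E_2\ge\frac18(R/2-R/4)=R/32$. Hence $Q<n_1R$.

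If $n_0=0$, then $n-s\ge n_1\ge1$ by \eqref{eq:count}. Lemma~\ref{lem:ratio}(b) gives $R\le Q/(n-s)\le Q/n_1<R$, a contradiction.

If $n_0\ge1$, each omitted head atom contributes $\mu_jp_j\ge1/(3P)$ to $E_1$. Thus $n_0/(3P)<R/32$, and so $RP/5>2n_0$. For $j\le s$ we have $\mu_j+R\le5\mu_j$. Using \eqref{eq:count},
\[
\sum_j\frac{\mu_j}{\mu_j+R}
= s-\sum_{j\le s}\frac R{\mu_j+R}+\sum_{j>s}\frac{\mu_j}{\mu_j+R}
\le s-\frac{RP}5+\frac QR
< s-2n_0+n_1\le n-1 .
\]
This contradicts Lemma~\ref{lem:ratio}(c). \done

\subsection*{Proof of the Corollaries}

\emph{Corollary~\ref{cor:rates}.} Part (i) is Lemma~\ref{lem:ratio}(b). For (ii), if $R_n(\mu)>\epsilon$, then Lemma~\ref{lem:ratio}(c) gives $\deff(\epsilon)>\deff(R_n(\mu))\ge n-1$. For (iii), put $\rho=e^{-\alpha}$. Summing over the gaps between $0<j_1<\dots<j_k$ gives Euler's identity
\[
e_k(\rho,\rho^2,\dots)=\prod_{i=1}^k\frac{\rho^i}{1-\rho^i}.
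\]
By monotonicity and homogeneity, $R_n(\mu)\le C\lim_{r\to\infty}R_n(\rho,\dots,\rho^r)=C\rho^n/(1-\rho^n)$.

\emph{Corollary~\ref{cor:global}.} For $h\in\M$, smoothness gives
\[
\mathcal L(h)-\mathcal L(\bar h)\le\langle\nabla\mathcal L(\bar h),h-\bar h\rangle+\tfrac\beta2\norm{h-\bar h}^2
=\tfrac\beta2\big(\norm{h-b}^2-\norm{\bar h-b}^2\big).
\]
Take $h=h_A$ and apply Theorem~\ref{thm:full}.

\emph{Corollary~\ref{cor:all}.} Theorem~\ref{thm:main}, applied to layer $\ell$ of $f_{[\ell-1]}$, gives $\DD[f_{[\ell]},f_{[\ell-1]}]\le\norm{H_\ell}_\lip^2R_{n_\ell}(\mu^{(\ell)})$. Now use the triangle inequality for $\sqrt\DD$ and $f_{[0]}=F$.

\emph{Corollary~\ref{cor:measure}.} Apply Theorem~\ref{thm:full} to $N$ independent copies of $X$, with uniform $p$ and $b=\E X$. By the strong law of large numbers in separable Banach spaces, almost surely $h_p\to\E X$ and $\Sigma_p$ converges to the covariance in trace norm. The ordered eigenvalues then converge in $\ell_1$, so $e_k(\Sigma_p)\to e_k(\mu)$ for each $k$. If $e_{n-1}(\mu)>0$, this gives $R_n(\Sigma_p)\to R_n(\mu)$. Otherwise $\sum_{j\ge n}\mu_j=0$, and $R_n(\Sigma_p)\to0$ by Lemma~\ref{lem:ratio}(b). \done

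\section*{Proof of Technical Lemmas}

We repeatedly use the identities
\begin{equation}\label{eq:esp}
e_k(x)=e_k(x_{-j})+x_je_{k-1}(x_{-j}),\qquad k\,e_k(x)=\sum_jx_je_{k-1}(x_{-j}).
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:ratio}}

(a) The function $R_1(x)=\sum_jx_j$ is linear and nondecreasing. Let $\psi(a,a')=aa'/(a+a')$ with $\psi(0,0)=0$. It is concave and nondecreasing on $[0,\infty)^2$. For $n\ge2$,
\[
R_n(x)=\frac1n\sum_j\psi\big(x_j,R_{n-1}(x_{-j})\big).
\]
This follows from \eqref{eq:esp} if $x$ has at least $n$ positive entries, and otherwise both sides vanish. Induction on $n$ proves the claim for vectors.

In any orthonormal basis, the diagonal of a symmetric matrix $Y$ is a doubly stochastic image of its eigenvalue vector, hence a convex combination of permutations of that vector. For $Y\succeq0$, symmetry and concavity therefore show that $R_n(Y)$ is the minimum, over orthonormal bases, of $R_n$ applied to the diagonal. A minimum of concave functions is concave.

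(b) Every $n$-subset contains at least $n-k$ indices above $k$. Hence
\[
(n-k)\,e_n(x)\le\sum_{j>k}x_je_{n-1}(x_{-j})\le e_{n-1}(x)\sum_{j>k}x_j .
\]

(c) The case $n=1$ is trivial. For $n\ge2$, \eqref{eq:esp} gives
\[
n-1=\sum_j\frac{x_je_{n-2}(x_{-j})}{e_{n-1}(x)}=\sum_j\frac{x_j}{x_j+R_{n-1}(x_{-j})}.
\]
By \eqref{eq:esp} again, $R_{n-1}(x_{-j})$ is the limit of $R_n(x)$ as $x_j\to\infty$. By (a) it is at least $R_n(x)$. \done

\subsection*{Proof of Lemma~\ref{lem:formula}}

Summing $\det(K_I-y_Iy_I^\top)=\det(K_I)(1-y^\top K_I^{-1}y)$ over $|I|=k$ gives \eqref{eq:rankone}. This identity determines the symmetric matrix $W_k(K)$, and $e_k$ is invariant under orthogonal conjugation. Hence $W_k(OKO^\top)=OW_k(K)O^\top$ for orthogonal $O$. For diagonal $K$, the formula for $W_k(K)$ follows directly from the definition, so it holds in general. Finally $e_k(\kappa)/e_{k-1}(\kappa_{-i})=\kappa_i+R_k(\kappa_{-i})$ by \eqref{eq:esp}. \done

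\subsection*{Proof of Lemma~\ref{lem:delete}}

Both pairs are admissible, so both sides are continuous in $u$, and we may assume $u>0$. Order the indices so that $j$ is last. By \eqref{eq:scale}, with $K=\Gamma G_S\Gamma$ and $(x,0)=\Gamma^{-1}w$, it suffices to prove
\begin{equation}\label{eq:delete}
x^\top W_n(K')^{-1}x\le(x,0)^\top W_n(K)^{-1}(x,0),\qquad
K=\begin{pmatrix}K'&g\\ g^\top&g_0\end{pmatrix}\succ0,
\end{equation}
where $K$ has size $s>n$.

We claim that every $y\in\R^{s-1}$ with $y^\top W_n(K')y\le1$ has an extension $\tilde y=(y,y_0)$ with $\tilde y^\top W_n(K)\tilde y\le1$. This implies \eqref{eq:delete}, because $\langle x,y\rangle=\langle(x,0),\tilde y\rangle$ and, for any $W\succ0$,
\[
x^\top W^{-1}x=\max\{\langle x,y\rangle^2:y^\top Wy\le1\}.
\]

Put $Y'=K'-yy^\top$ and $Y=K-\tilde y\tilde y^\top$, so that $Y'$ is a principal submatrix of $Y$. By \eqref{eq:rankone}, we know that $e_n(Y')\ge0$, and we must choose $y_0$ so that $e_n(Y)\ge0$.

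Suppose first that $Y'\succeq0$, that is, $y^\top K'^{-1}y\le1$. Take $y_0=g^\top K'^{-1}y$. Then $\tilde y=K(K'^{-1}y,0)$, so $\tilde y^\top K^{-1}\tilde y=y^\top K'^{-1}y\le1$. Thus $Y\succeq0$ and $e_n(Y)\ge0$.

Otherwise $Y'v=-\tau v$ for some $\tau>0$ and $v\ne0$. Since $K'\succ0$, we have $y^\top v\ne0$. Take
\[
y_0=\frac{g^\top v}{y^\top v}.
\]
Then $Y(v,0)=(Y'v,\ g^\top v-y_0\,y^\top v)=-\tau(v,0)$, so $-\tau$ is an eigenvalue of both $Y$ and $Y'$. Each of these matrices is positive definite on a hyperplane, namely $\tilde y^\perp$ or $y^\perp$. All their other eigenvalues are therefore positive. Call them $\zeta_1\ge\dots\ge\zeta_{s-1}$ for $Y$ and $\zeta'_1\ge\dots\ge\zeta'_{s-2}$ for $Y'$.

Cauchy interlacing gives $\zeta_i\ge\zeta'_i$ for $i\le s-2$. By Lemma~\ref{lem:ratio}(a), $R_n(\zeta)\ge R_n(\zeta',0)=R_n(\zeta')$. Since $s-2\ge n-1$, both $e_{n-1}(\zeta')$ and $e_{n-1}(\zeta)$ are positive. By \eqref{eq:esp},
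\[
0\le e_n(Y')=e_{n-1}(\zeta')\big(R_n(\zeta')-\tau\big),\qquad
e_n(Y)=e_{n-1}(\zeta)\big(R_n(\zeta)-\tau\big).
\]
The first relation gives $\tau\le R_n(\zeta')\le R_n(\zeta)$. The second then gives $e_n(Y)\ge0$. \done

\subsection*{Proof of Lemma~\ref{lem:init}}

Let $x=(\sqrt{w_i})_{i\in S}$, a unit vector. Then $\Gamma=\diag(x)$, and $K=\Gamma G_S\Gamma$ is the Gram matrix of the vectors $\sqrt{w_i}\,(1,h_i-b)$. Let $\kappa_i,v_i$ be its eigenvalues and orthonormal eigenvectors, and put $\omega_i=\langle x,v_i\rangle^2$, so that $\sum_i\omega_i=1$. By \eqref{eq:scale} and Lemma~\ref{lem:formula},
\[
\Psi(S,u,w)=x^\top W_n(K)^{-1}x=1+\norm{h_w-b}^2+\sum_i\omega_iR_n(\kappa_{-i}).
\]
It remains to bound the last sum by $R_n(\Sigma_w)$.

Let $\Pi=\mathrm{Id}-xx^\top$. The matrix $\Pi K\Pi$ is the Gram matrix of the vectors $\sqrt{w_i}\,(0,h_i-h_w)$, so its nonzero eigenvalues are those of $\Sigma_w$. They are also those of $K^{1/2}\Pi K^{1/2}=K-yy^\top$, where $y=K^{1/2}x$. For $1\le k\le n$, Lemma~\ref{lem:formula} and \eqref{eq:esp} give
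\[
e_k(\Sigma_w)=e_k(\kappa)-\sum_i\omega_i\kappa_ie_{k-1}(\kappa_{-i})=\sum_i\omega_ie_k(\kappa_{-i}).
\]
The two ends also agree for $k=0$.

If $\kappa_i\ge\kappa_{i'}$, then $\kappa_{-i}\le\kappa_{-i'}$ entrywise after a permutation. By Lemma~\ref{lem:ratio}(a), the sequences $R_n(\kappa_{-i})$ and $e_{n-1}(\kappa_{-i})$ are therefore ordered in the same way. Chebyshev's sum inequality gives
\[
\Big(\sum_i\omega_iR_n(\kappa_{-i})\Big)\Big(\sum_i\omega_ie_{n-1}(\kappa_{-i})\Big)\le\sum_i\omega_ie_n(\kappa_{-i}).
\]
The second factor is $e_{n-1}(\Sigma_w)>0$ and the right side is $e_n(\Sigma_w)$. \done

\subsection*{Proof of Lemma~\ref{lem:walsh}}

Write $\hat a_j=\sum_va_v\phi_j(v)$, so that $\hat a_0=a_\circ$. For $k\le B$, the functions $\phi_0,\dots,\phi_{2^k-1}$ are the characters of the first $k$ bits of $v$. Group the weights according to those bits. At most $n_1$ groups have a nonzero total, and the totals sum to $a_\circ$. Parseval's identity and Cauchy--Schwarz give $\sum_{0\le j<2^k}\hat a_j^2\ge2^ka_\circ^2/n_1$.

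For $1\le t<2^B$, take the largest $k$ with $2^k\le t+1$. Then $2^k\ge t/2$, so
\[
\sum_{j=1}^t\hat a_j^2\ge a_\circ^2\Big(\frac t{2n_1}-1\Big).
\]
Multiply by $\nu_t-\nu_{t+1}\ge0$ and sum over $t$. The left side becomes $\sum_j\nu_j\hat a_j^2$. Since $\sum_tt(\nu_t-\nu_{t+1})=\sum_j\nu_j$ and $\sum_t(\nu_t-\nu_{t+1})=\nu_1$, we obtain \eqref{eq:walsh}. \done

\end{document}
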